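# Reward Classes That Make Inverse Reinforcement Learning Well Posed in Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) can identify a reward from a single expert only if the reward class is restricted. We determine which restrictions work regardless of the transition law and the discount factor. With at least three states, a reward class explains every regularized expert uniquely up to a constant, in every environment, if and only if it is defined by statewise generalized Bellman backups. No regularity of the class is assumed. The only convex examples are the reference-policy normalizations of dynamic discrete choice. The classification persists on a known, strongly connected transition graph exactly when every state has at least two out-neighbors. For linear rewards with safety constraints, identifiability in every environment holds if and only if certain statewise polytopes intersect pairwise. Finally, we compute the best condition number achievable by a class that explains all experts under all transition laws.

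## 1. Introduction

The appeal of IRL is that a learned reward can be reused when the environment changes. Schlaginhaufen and Kamgarpour (2023, Theorem 4.12) show that generalization to nearby transition laws and arbitrary safety thresholds requires identifying the reward up to a constant. Their Proposition 4.14 achieves this with a linear reward class that satisfies a rank condition. As they point out, this condition cannot be checked without the transition law.

A reward class, however, is usually chosen before the dynamics are known, and is then used in many environments. This raises the question: *which reward classes make IRL well posed in all environments at once?*

**Related Work.** Potential shaping preserves optimal policies (Ng et al., 1999), and it is the only ambiguity under entropy regularization (Cao et al., 2021). Active safety constraints add a cone of further ambiguities (Schlaginhaufen and Kamgarpour, 2023). For *given* dynamics, identifiability has been studied through graph conditions (Fu et al., 2018; Kim et al., 2021), rank conditions (Rolland et al., 2022; Shehab et al., 2024), and principal angles (Schlaginhaufen and Kamgarpour, 2024).

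The work closest to ours concerns normalizations. Fixing the reward of one action per state identifies the reward under any transition law (Hotz and Miller, 1993; Magnac and Thesmar, 2002; Geng et al., 2020). Van der Laan et al. (2025a,b) extend this to fixing the statewise average reward under a reference policy. Such restrictions affect counterfactual predictions (Kalouptsidi et al., 2021), so it matters whether there are alternatives. These normalization results are sufficient conditions, and we know of no converse.

**Contribution.** We first compute the distance from a reward to the potential shapings of all transition laws (Theorem 3.1). Our main result (Theorem 4.3) classifies all reward classes that are well posed in every environment, and determines the transition graphs on which this classification holds. In particular, the normalizations of van der Laan et al. are the only convex possibilities (Corollary 4.4). For a single discount factor $\gamma$, the classification holds up to an error of order $(1-\gamma)/\gamma$, and this order is sharp (Theorem 4.5). Section 5 characterizes when the rank condition for constrained IRL holds in every environment. Section 6 finds an optimally conditioned class. Proofs are in the appendix.

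## 2. Background

**Notation.** The state and action spaces $\mathcal S$ and $\mathcal A$ have $n\ge2$ and $m\ge2$ elements. A reward $r\in\mathbb R^{nm}$ has *rows* $r_s=r(s,\cdot)$. We write $\mathbf 1$ for an all-one vector, $e_a$ for a unit vector, $[c]_+=\max(c,0)$, and $\operatorname{sp}(x)=\max x-\min x$. For a subspace $\mathcal U$, let $\operatorname{dist}(x,\mathcal U)=\min_{y\in\mathcal U}\operatorname{sp}(x-y)$.

Let $\mathfrak P$ be the set of transition laws. An *environment* is a pair $(P,\gamma)\in\mathfrak P\times(0,1)$. For $\eta\in\mathbb R^n$, put $(E\eta)(s,a)=\eta(s)$ and $(P\eta)(s,a)=\sum_{s'}P(s'|s,a)\eta(s')$. The space of potential shapings,
$$\mathcal U^{P,\gamma}=\operatorname{span}(E-\gamma P),$$
has dimension $n$ and contains $\mathbf 1$.

**Constrained Markov Decision Processes.** Given safety costs $\Psi\in\mathbb R^{nm\times k}$, thresholds $b\in\mathbb R^k$, and an initial distribution $\nu_0>0$, the expert's occupancy measure solves
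$$\max_{\mu\ge0}\ r^\top\mu-f(\mu)\quad\text{s.t.}\quad (E-\gamma P)^\top\mu=(1-\gamma)\nu_0,\qquad \Psi^\top\mu\le b.$$

**Assumption 2.1.** The regularizer $f$ is convex and continuous on $\mathbb R^{nm}_+$ and differentiable at positive points. Without safety constraints, the maximizer is always unique and positive.

This holds for entropy regularization with temperature $\beta$. There $\nabla f(\mu)=\beta\log\pi^\mu$, where $\pi^\mu$ is the policy of $\mu$. The optimality conditions of Schlaginhaufen and Kamgarpour (2023, Theorem 4.5) give the following.

**Lemma 2.2.** *Let Assumption 2.1 hold and fix an environment.*

*(a) Without safety constraints, $r$ and $r'$ have the same expert if and only if $r-r'\in\mathcal U^{P,\gamma}$. Every positive occupancy measure is optimal for some reward in a set $\mathcal R$ if and only if $\mathcal R+\mathcal U^{P,\gamma}=\mathbb R^{nm}$.*

*(b) With costs $\Psi$, the rewards $r$ and $r'$ have a common positive maximizer for some threshold $b$ if and only if $r-r'\in\mathcal U^{P,\gamma}+\operatorname{span}\Psi$.*

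**Transition Graphs.** The learner may know which moves are possible. We describe this by a strongly connected directed graph $G$ on $n\ge3$ states, with out-neighborhoods $N(s)\subseteq\mathcal S\setminus\{s\}$. Let $N[s]=N(s)\cup\{s\}$, and let $\mathfrak P_G$ consist of the laws for which every $P(\cdot|s,a)$ has support exactly $N[s]$. These laws are ergodic under every policy.

We call $G$ *2-connected* if it remains strongly connected after any one state is deleted. Examples are complete graphs and grids with at least two rows and two columns.

## 3. Potential Shaping under Unknown Dynamics

**A Distance Formula.** Define the *width* and the *gap* of $\Delta\in\mathbb R^{nm}$ by
$$\omega(\Delta)=\max_s\operatorname{sp}(\Delta_s),\qquad g(\Delta)=\max_{s\ne t}\big(\min\Delta_s-\max\Delta_t\big).$$
The gap is positive when every action in some state pays more than every action in another.

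**Theorem 3.1.** *For every $\gamma\in(0,1)$ and $\Delta\in\mathbb R^{nm}$,*
$$\min_{P\in\mathfrak P}\operatorname{dist}(\Delta,\mathcal U^{P,\gamma})=\big[(1-\gamma)\,\omega(\Delta)-\gamma\, g(\Delta)\big]_+ .\tag{1}$$
*In particular, $\Delta$ is a potential shaping for some transition law if and only if $\gamma g(\Delta)\ge(1-\gamma)\omega(\Delta)$.*

Taking $\Delta=r-\beta\log\pi$ describes exactly which rewards explain an unconstrained entropy-regularized policy $\pi$ when the expert's model of the dynamics is unknown.

**Example 3.2.** The reward with rows $(2,3)$ and $(0,1)$ has $g=\omega=1$. It is a potential shaping for some law exactly when $\gamma\ge1/2$. At $\gamma=1/2$, let action $i$ lead to state $i$ and take $\eta=(4,2)$. The reward with rows $(1,3)$ and $(0,2)$ is never a potential shaping.

If $g(\Delta)\le0$, then $\operatorname{sp}(\Delta)\le2\omega(\Delta)$. Hence, in every environment,
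$$g(\Delta)\le0\quad\Longrightarrow\quad\operatorname{dist}(\Delta,\mathcal U^{P,\gamma})\ge(1-\gamma)\,\omega(\Delta)\ge\tfrac{1-\gamma}{2}\operatorname{sp}(\Delta).\tag{2}$$

**Known Graphs.** By (2), every nonconstant potential shaping has positive gap. The converse depends on the graph.

**Proposition 3.3.** *The graph $G$ is 2-connected if and only if every $\Delta$ with $g(\Delta)>0$ lies in $\mathcal U^{P,\gamma}$ for some $P\in\mathfrak P_G$ and $\gamma\in(0,1)$.*

## 4. Universal Reward Classes

**Problem Formulation.** In this section there are no safety constraints. A *reward class* is any set $\mathcal R\subseteq\mathbb R^{nm}$ that is closed under adding constants. This closure loses no generality, since constants never affect behavior.

**Definition 4.1.** In an environment $(P,\gamma)$, the class $\mathcal R$ is

- *identifiable* if $r,r'\in\mathcal R$ and $r-r'\in\mathcal U^{P,\gamma}$ imply that $r-r'$ is constant;
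- *complete* if $\mathcal R+\mathcal U^{P,\gamma}=\mathbb R^{nm}$;
- *well posed* if it is both.

It is *$G$-universal* if it is well posed for all $P\in\mathfrak P_G$ and $\gamma\in(0,1)$.

By Lemma 2.2, a well-posed class gives every expert exactly one explanation, up to a constant.

**Definition 4.2.** A *backup* is a coordinatewise nondecreasing map $M:\mathbb R^m\to\mathbb R$ with $M(y+c\mathbf 1)=M(y)+c$. Given one backup $M_s$ per state, the associated *Bellman class* is
$$\mathcal R_M=\{r: M_s(r_s)\text{ does not depend on }s\}.$$

The maximum, the median, and log-sum-exp are backups. The affine backups are $M_s(y)=\sigma_s^\top y-c_s$, where $\sigma_s$ is a distribution over actions. They give the reference-policy normalizations of van der Laan et al. (2025a,b), up to a common additive constant.

**Classification.** Part (a) of our main result is the standard contraction argument for generalized Bellman equations (Littman and Szepesvári, 1996). The new statements are the converse (b) and its exact range (c).

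**Theorem 4.3.** *Let $G$ be strongly connected and $n\ge3$.*

*(a) Every Bellman class is well posed in every environment.*

*(b) If $|N(s)|\ge2$ for all $s$, then every $G$-universal class is a Bellman class.*

*(c) If $|N(s)|=1$ for some $s$, then there is a linear $G$-universal class that is not a Bellman class.*

The idea behind (b) is as follows. When actions do not affect transitions, the expert reveals each row of the reward up to an offset. A well-posed class must therefore supply a rule for these offsets. If the relative offset of two states depended on a third row, we could construct dynamics under which two rewards of the class have the same expert. With at least three states, this independence forces the rule to act on each state separately. A second construction forces it to be monotone.

**Corollary 4.4.**

*(a) If $|N(s)|\ge2$ for all $s$, then the convex $G$-universal classes are exactly the Bellman classes with affine backups.*

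*(b) Let $G$ be 2-connected. If $\mathcal R$ is identifiable for all $P\in\mathfrak P_G$ and $\gamma\in(0,1)$, and complete in a single environment, then it is a Bellman class.*

**Fixed Discount Factor.** By Theorem 3.1, a class is identifiable for all $P\in\mathfrak P$ at a fixed $\gamma$ if and only if
$$g(\Delta)<\tfrac{1-\gamma}{\gamma}\,\omega(\Delta)\quad\text{for all nonconstant }\Delta\in\mathcal R-\mathcal R.\tag{3}$$
This admits further classes. For long horizons, the well-posed ones are close to Bellman classes, uniformly in $n$ and $m$.

**Theorem 4.5.** *Fix $\gamma$ and let $n\ge3$. Let $\mathcal R$ be well posed in $(P,\gamma)$ for all $P\in\mathfrak P$, and let $r^0\in\mathcal R$. Then there are backups $M_s$ such that*
$$|M_s(r_s)-M_t(r_t)|\le7\,\frac{1-\gamma}{\gamma}\,\omega(r-r^0)\qquad\text{for all }r\in\mathcal R\text{ and }s,t\in\mathcal S.$$
*The constant $7$ cannot be replaced by any number below $1$.*

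## 5. Linear Rewards and Safety Constraints

Following Lemma 2.2(b), call $\mathcal R$ *$\Psi$-identifiable* in $(P,\gamma)$ if every element of $(\mathcal R-\mathcal R)\cap(\mathcal U^{P,\gamma}+\operatorname{span}\Psi)$ is constant. In this section we do not require completeness.

**Linear Classes.** Let $\mathcal R=\operatorname{span}[\mathbf 1,\Phi]$, where $\Phi\in\mathbb R^{nm\times d}$, $d\ge1$, and the columns of $[\mathbf 1,\Phi,\Psi]$ are linearly independent. We allow $k=0$. Here $\Psi$-identifiability is equivalent to the rank condition of Schlaginhaufen and Kamgarpour (2023),
$$\operatorname{rank}[\Phi,E-\gamma P,\Psi]=\operatorname{rank}\Phi+\operatorname{rank}[E-\gamma P,\Psi].\tag{4}$$
Associate with each state the polytope
$$K_s=\operatorname{conv}\{(\Phi(s,a),\Psi(s,a)):a\in\mathcal A\}\subseteq\mathbb R^{d+k}.$$

**Theorem 5.1.** *Let $G$ be 2-connected.*

*(a) Condition (4) holds for all $P\in\mathfrak P_G$ and $\gamma\in(0,1)$ if and only if $K_s\cap K_t\ne\emptyset$ for all $s,t$. In that case it holds in every environment.*

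*(b) If the polytopes intersect pairwise, then $d+k\le n(m-1)$. If in addition $d+k>n(m-2)+2$, then they have a common point.*

*(c) For $k=0$, there is a class with $d=n(m-2)+2$ whose polytopes intersect pairwise but have no common point. It is contained in no Bellman class.*

A common point means that some policy has the same expected one-step features and costs in every state. Above a sharp dimension threshold, every linear class that is identifiable in all environments therefore lies in a reference-policy normalization. At and below the threshold, there can be other reasons for identifiability.

**Example 5.2.** Each state offers a menu of items, an action selects an item, and the reward depends only on the item. The polytopes are faces of a simplex. The reward is thus identifiable in every environment exactly when any two menus share an item. The menus $\{1,2\},\{2,3\},\{3,1\}$ qualify, although no item is always available.

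There is also a polynomial-time test at a fixed $\gamma$. For each $s\neq t$, the inequality $\gamma(\min\Delta_s-\max\Delta_t)\ge(1-\gamma)\omega(\Delta)$, with $\Delta=\Phi w+\Psi\zeta$, is a system of at most $nm^4$ homogeneous linear inequalities in $(w,\zeta)$. By Theorem 3.1, condition (4) holds for all $P\in\mathfrak P$ exactly when each system forces $w=0$. Linear programming decides this.

**The Role of the Constraints.** The safety costs alone can decide whether any suitable class exists.

**Corollary 5.3.**

*(a) Let $n\ge3$ and $k<n(m-1)$, and let $[\mathbf 1,\Psi]$ have independent columns. A linear class with the maximal number $d=n(m-1)-k$ of features can satisfy (4) in every environment if and only if some policy has the same expected one-step cost vector in every state.*

*(b) Fix $\gamma$, and suppose that some $\psi\in\operatorname{span}\Psi$ satisfies $\gamma g(\psi)>(1-\gamma)\omega(\psi)$. Then any two rewards have a common positive maximizer for some $P$ and $b$.*

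Budget constraints with a cost-free action in every state fall under (a). A constraint on the time spent in a nonempty proper subset of the states has $g=1$ and $\omega=0$, so it falls under (b) for every $\gamma$. With such a constraint, no class containing two rewards with a nonconstant difference is $\Psi$-identifiable for all transition laws.

## 6. Approximate Setting

Let $\kappa_\gamma(\mathcal R)$ be the smallest $\kappa\ge0$ such that
$$\operatorname{sp}(r-r')\le\kappa\operatorname{dist}(r-r',\mathcal U^{P,\gamma})\qquad\text{for all }r,r'\in\mathcal R,\ P\in\mathfrak P,$$
and let it be $\infty$ if there is none.

This condition number controls generalization from an estimated policy. Suppose that $r,\hat r\in\mathcal R$ induce the unconstrained entropy-regularized policies $\pi,\hat\pi$ in $(P,\gamma)$. Then
$$\operatorname{sp}(r-\hat r)\le\kappa_\gamma(\mathcal R)\,\beta\operatorname{sp}(\log\pi-\log\hat\pi).$$
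The same quantity bounds the suboptimality under $r$ of an optimizer for $\hat r$, in any new environment and under any feasible constraints. Indeed, the suboptimality is at most $(r-\hat r)^\top(\mu-\hat\mu)\le\operatorname{sp}(r-\hat r)$, where $\mu,\hat\mu$ are the two optimizers.

**Theorem 6.1.**

*(a) Every class that is identifiable in all environments has $\kappa_\gamma(\mathcal R)\le2/(1-\gamma)$.*

*(b) Let $n\ge4$. Among all classes that are complete in $(P,\gamma)$ for every $P\in\mathfrak P$,*
$$\min_{\mathcal R}\kappa_\gamma(\mathcal R)=\frac{2(m-1)}{m(1-\gamma)}.$$
*The minimum is attained by the Bellman class whose backups are uniform averages.*

If $P$ is known, the complete class $(\mathcal U^{P,\gamma})^\perp+\mathbb R\mathbf 1$ satisfies the defining inequality at that $P$ with constant $\sqrt{nm}$, by comparison of the $2$- and $\infty$-norms. The divergence as $\gamma\to1$ is thus the cost of choosing the class without knowing the dynamics. Nonlinear classes do not reduce this cost.

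## 7. Limitations and Future Work

Our results concern finite state and action spaces. They describe which restrictions identify a reward, but whether the true reward satisfies a restriction remains a modeling assumption. The family $\mathfrak P_G$ includes self-transitions and gives all actions at a state the same support. Action-specific supports, or bounds on the transition probabilities, can admit further classes, which we have not classified. The best constant in Theorem 4.5 is also open.

## 8. Summary

The reward classes that make IRL well posed in every environment are exactly the Bellman classes, and the convex ones are the reference-policy normalizations. Knowing a transition graph in which every state has two out-neighbors creates no additional possibilities. For linear rewards with safety constraints, identifiability in all environments is a pairwise intersection property. Among classes that are complete for all transition laws, uniform averaging has the best worst-case conditioning.

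## A. Proofs for Sections 2 and 3

We use two elementary facts repeatedly.

**(F1)** Let $\Delta=(E-\gamma P)\eta$ with $P\in\mathfrak P_G$. If $s$ maximizes $\eta$ over $N[s]$, then $\Delta(s,a)\ge(1-\gamma)\eta(s)$ for all $a$. If $s$ minimizes $\eta$ over $N[s]$, the reverse inequality holds.

**(F2)** Every number strictly between the minimum and the maximum of $\eta$ on $N[s]$ is the mean of $\eta$ under a distribution with support exactly $N[s]$.

### A.1. Proof of Lemma 2.2

The feasible set is a polyhedron. A positive feasible $\mu$ is therefore optimal for $r$ if and only if
$$r\in\nabla f(\mu)+\mathcal U^{P,\gamma}+\operatorname{cone}\{\Psi_i:\Psi_i^\top\mu=b_i\}.$$
Without safety constraints, every reward has a unique positive maximizer, and every positive occupancy measure $\mu$ is the maximizer for $\nabla f(\mu)$. This gives (a). The displayed condition also gives necessity in (b).

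For sufficiency in (b), suppose $r-r'-\Psi(\xi-\xi')\in\mathcal U^{P,\gamma}$, where we may take $\xi,\xi'\ge0$. Let $\mu$ be the common unconstrained maximizer for $r-\Psi\xi$ and $r'-\Psi\xi'$. With $b=\Psi^\top\mu$, the displayed condition holds for both $r$ and $r'$. ∎

### A.2. Proof of Theorem 3.1

Write $g=g(\Delta)$ and $\omega=\omega(\Delta)$.

**Step 1: Lower bound.** Fix $P$ and $\eta$, and put $z=\Delta-E\eta$. Then $\operatorname{sp}(z)\ge\omega$. For $s\ne t$, let $a$ minimize $\Delta_s$ and let $a'$ maximize $\Delta_t$. We have
$$\eta(s)-\eta(t)=\Delta(s,a)-\Delta(t,a')+z(t,a')-z(s,a)\le g+\operatorname{sp}(z).$$
Thus $\operatorname{sp}(\eta)\le g+\operatorname{sp}(z)$. Since $\operatorname{sp}(P\eta)\le\operatorname{sp}(\eta)$,
$$\operatorname{sp}\big(\Delta-(E-\gamma P)\eta\big)=\operatorname{sp}(z+\gamma P\eta)\ge\operatorname{sp}(z)-\gamma\operatorname{sp}(\eta)\ge(1-\gamma)\omega-\gamma g.$$

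**Step 2: Attainment.** Let $(s,t)$ attain $g$. Choose $\eta(u)\in[\max\Delta_u-\omega,\ \min\Delta_u]$ for every state $u$, taking the right endpoint at $s$ and the left endpoint at $t$. Then $z=\Delta-E\eta$ has entries in $[0,\omega]$, and $\operatorname{sp}(z)=\omega$. Moreover, $L:=\eta(s)-\eta(t)=g+\omega$, which is nonnegative by Step 1.

If $\omega=0$, let every action lead to $s$. Then $z+\gamma P\eta$ is constant, and both sides of (1) vanish.

Otherwise, let $\theta=\min\{1,\omega/(\gamma L)\}$, with $\theta=1$ if $L=0$. From $(u,a)$, move to $t$ with probability $\theta z(u,a)/\omega$, and to $s$ otherwise. Then
$$z+\gamma P\eta=\gamma\eta(s)\mathbf 1+(1-\theta\gamma L/\omega)\,z.$$
Its span is $[\omega-\gamma L]_+=[(1-\gamma)\omega-\gamma g]_+$. The last claim of the theorem follows because $\mathbf 1\in\mathcal U^{P,\gamma}$. ∎

### A.3. Proof of Proposition 3.3

We use the one-dimensional case of the convex embedding theorem of Cheriyan and Reif (1994):

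> If a directed graph is 2-connected and $s\neq t$ are vertices, then there is an injective real function $h$ on the vertices such that $h(u)\in\operatorname{conv}h(N(u))$ for every $u\notin\{s,t\}$.

Let $G$ be 2-connected and $g(\Delta)>0$. Since $\mathbf 1\in\mathcal U^{P,\gamma}$, we may subtract a constant so that $\Delta_s>0>\Delta_t$ for some $s,t$. Take $h$ as above. By injectivity, every $u\notin\{s,t\}$ has a strictly higher and a strictly lower out-neighbor. The extrema of $h$ are therefore at $s$ and $t$. After a change of sign, $s$ is the maximizer.

For $\gamma=1$ and sufficiently large $L$, we have
$$L\Big(h(u)-\gamma\max_{N[u]}h\Big)<\Delta(u,a)<L\Big(h(u)-\gamma\min_{N[u]}h\Big)\qquad\text{for all }u,a.$$
Indeed, the left side is zero at $s$, the right side is zero at $t$, and all other bounds diverge in the required direction as $L\to\infty$. With $L$ fixed, these strict inequalities persist for some $\gamma<1$. By (F2), some $P\in\mathfrak P_G$ satisfies $\Delta=(E-\gamma P)(Lh)$.

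Conversely, suppose that deleting $v$ destroys strong connectivity. Then there are a nonempty set $C\not\ni v$ and a state $t\notin C\cup\{v\}$ such that $N(s)\subseteq C\cup\{v\}$ for all $s\in C$. Let $\Delta_v=\mathbf 1$ and $\Delta_t=0$, and let every other row contain both $-1$ and $2$. Then $g(\Delta)=1$.

Suppose $\Delta=(E-\gamma P)\eta$ with $P\in\mathfrak P_G$. Then $\eta$ is nonconstant. By (F1), the row of a maximizer of $\eta$ lies strictly above the row of a minimizer, so the maximizer is $v$. A minimizer $s$ of $\eta$ over $C$ then also minimizes $\eta$ over $N[s]$. Applying (F1) at $s$ and at $v$ gives
$$2\le\max\Delta_s\le(1-\gamma)\eta(s)\le(1-\gamma)\eta(v)\le1,$$
a contradiction. ∎

## B. Proofs for Section 4

### B.1. Two Families of Potential Shapings

**Lemma B.1.** *Let $|N(u)|\ge2$, and suppose $\Delta_s=\rho(s)\mathbf 1$ for all $s\ne u$. Assume that either*

*(i) $\rho$ is nonconstant, or*

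*(ii) $\rho=0$ and $\Delta_u>0$.*

*Then $\Delta\in\mathcal U^{P,\gamma}$ for some $P\in\mathfrak P_G$ and $\gamma\in(0,1)$.*

*Proof.* We first find $\gamma$, $\eta$, and a map $\tau:\mathcal S\setminus\{u\}\to\mathcal S\setminus\{u\}$ with $\tau(s)\in N[s]$, such that
$$\eta(s)=\rho(s)+\gamma\eta(\tau(s))\qquad(s\ne u),\tag{5}$$
$$\min_{N[u]}\eta<\frac{\eta(u)-\Delta(u,a)}{\gamma}<\max_{N[u]}\eta\qquad(a\in\mathcal A).\tag{6}$$

*Case (i).* We choose $\tau$ so that the orbits of two states $p,q\in N(u)$ end in fixed points with different values of $\rho$. If $\rho$ is nonconstant on $N(u)$, the identity map does this.

Otherwise, $\rho$ has a single value $\rho_0$ on $N(u)$. Take a shortest path $u,s_1,\dots,s_\ell$ to a state where $\rho\ne\rho_0$. It does not return to $u$, and $s_1$ is its only vertex in $N(u)$. Set $\tau(s_i)=s_{i+1}$ for $i<\ell$, and let $\tau$ fix all other states. Take $p=s_1$ and any other $q\in N(u)$.

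Define $\eta(s)=\sum_{j\ge0}\gamma^j\rho(\tau^j(s))$ for $s\ne u$, which gives (5). As $\gamma\to1$, the quantity $(1-\gamma)(\eta(p)-\eta(q))$ has a nonzero limit. We can therefore choose $\gamma$ with $\gamma|\eta(p)-\eta(q)|>2\|\Delta_u\|_\infty$. Setting $\eta(u)=\gamma(\eta(p)+\eta(q))/2$ gives (6).

*Case (ii).* Let $\tau$ be the identity, and let $\eta$ vanish outside $u$. Choose $\eta(u)>\max\Delta_u$, and then $\gamma$ with $(1-\gamma)\eta(u)<\min\Delta_u$. This gives (5) and (6).

*Full support.* For $s\neq u$, let $Q_\varepsilon(\cdot|s)=(1-\varepsilon)\delta_{\tau(s)}+\varepsilon\operatorname{Unif}(N[s])$. The linear system
$$\eta_\varepsilon(u)=\eta(u),\qquad\eta_\varepsilon(s)=\rho(s)+\gamma\sum_{s'}Q_\varepsilon(s'|s)\eta_\varepsilon(s')\quad(s\ne u)$$
is strictly diagonally dominant. Its solution is continuous in $\varepsilon$ and equals $\eta$ at $\varepsilon=0$. Hence $\eta_\varepsilon$ satisfies (6) for some small $\varepsilon>0$.

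Put $P(\cdot|s,a)=Q_\varepsilon(\cdot|s)$ for $s\ne u$. Using (F2), choose $P(\cdot|u,a)$ so that the mean of $\eta_\varepsilon$ is $(\eta_\varepsilon(u)-\Delta(u,a))/\gamma$. Then $P\in\mathfrak P_G$ and $\Delta=(E-\gamma P)\eta_\varepsilon$. ∎

### B.2. Proof of Theorem 4.3

**Part (a).** Every backup satisfies
$$\min(y-y')\le M(y)-M(y')\le\max(y-y').\tag{7}$$
Let $r,r'\in\mathcal R_M$ and $\Delta=r-r'$. The number $M_s(r_s)-M_s(r'_s)$ is independent of $s$ and lies in every interval $[\min\Delta_s,\max\Delta_s]$. Thus $g(\Delta)\le0$, and (2) gives identifiability.

Given $x\in\mathbb R^{nm}$, the map $V\mapsto\big(M_s((x+\gamma PV)_s)\big)_s$ is a $\gamma$-contraction in the sup norm, by (7). For its fixed point $V$, the reward $r=x-(E-\gamma P)V$ satisfies $M_s(r_s)=0$ for all $s$. This gives completeness.

**Part (b).** Let $\mathcal R$ be $G$-universal.

**Step 1: Offsets.** Choose $P\in\mathfrak P_G$ that does not depend on the action. Then $\mathcal U^{P,\gamma}\subseteq\operatorname{span}E$, with equality by dimension. By well-posedness, each $x\in\mathbb R^{nm}$ has a vector $B(x)\in\mathbb R^n$, unique up to a constant, such that $x-EB(x)\in\mathcal R$. Define $F_{st}(x)=B(x)(s)-B(x)(t)$. Then
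$$F_{st}=F_{su}-F_{tu},\qquad F_{st}(x+Ev)=F_{st}(x)+v(s)-v(t).\tag{8}$$
Moreover, $x\in\mathcal R$ if and only if all $F_{st}(x)$ vanish.

**Step 2: Independence.** Let $x$ and $x'$ differ only in row $u$. The difference
$$\Delta=(x-EB(x))-(x'-EB(x'))\in\mathcal R-\mathcal R$$
has constant rows outside $u$. If these constants were not all equal, Lemma B.1(i) would contradict identifiability. Hence $F_{st}(x)=F_{st}(x')$ whenever $s,t\ne u$. Changing one row at a time shows that $F_{st}(x)$ depends only on $x_s$ and $x_t$.

**Step 3: Separation.** We argue as for Sincov's functional equation (Aczél, 1966). Let $y^{[s]}$ be the reward with row $s$ equal to $y$ and all other rows zero. Fix a representative $v^0$ of $B(0)$, and define
$$M_s(y)=F_{su}(y^{[s]})+v^0(u)\qquad(u\ne s).$$
This does not depend on $u$. Indeed, for $u,u'\ne s$, Step 2 gives
$$F_{su}(y^{[s]})-F_{su'}(y^{[s]})=F_{u'u}(y^{[s]})=F_{u'u}(0)=v^0(u')-v^0(u).$$
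Given $x$ and $s\ne t$, choose a third state $u$, and let $\tilde x$ be $x$ with row $u$ set to zero. By Step 2 and (8),
$$F_{st}(x)=F_{st}(\tilde x)=F_{su}(\tilde x)-F_{tu}(\tilde x)=M_s(x_s)-M_t(x_t).$$
Thus $\mathcal R$ consists of the rewards for which $M_s(r_s)$ is independent of $s$. By (8), $M_s(y+c\mathbf 1)=M_s(y)+c$.

**Step 4: Monotonicity.** Suppose that $y\ge y'$ but $M_u(y)<M_u(y')$. Define
$$r_u=y-M_u(y)\mathbf 1,\qquad r'_u=y'-M_u(y')\mathbf 1,\qquad r_s=r'_s=-M_s(0)\mathbf 1\quad(s\ne u).$$
Both rewards lie in $\mathcal R$. Their difference is positive in row $u$ and zero elsewhere. By Lemma B.1(ii), this contradicts identifiability. Hence every $M_u$ is a backup.

**Part (c).** Let $N(u)=\{v\}$. Choose actions $a_t\in\{1,2\}$ for $t\ne u$, not all equal, and set
$$\mathcal R=\{r:r(t,1)=r(u,a_t)\text{ for all }t\ne u\}.$$
Suppose $\Delta=(E-\gamma P)\eta\in\mathcal R$, with $P\in\mathfrak P_G$ and $\eta$ nonconstant. After a change of sign, $\eta(u)\ge\eta(v)$. There are two cases.

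- If $\eta(u)>\min\eta$, let $t$ minimize $\eta$. By (F1), $\Delta(t,1)\le(1-\gamma)\min\eta<(1-\gamma)\eta(u)\le\Delta(u,a_t)$.
- If $\eta(u)=\eta(v)=\min\eta$, let $t$ maximize $\eta$. By (F1), $\Delta(t,1)\ge(1-\gamma)\max\eta>(1-\gamma)\eta(u)=\Delta(u,a_t)$.

Both cases contradict $\Delta\in\mathcal R$. Hence $\mathcal R\cap\mathcal U^{P,\gamma}=\mathbb R\mathbf 1$. Since $\dim\mathcal R=nm-n+1$, the class is also complete.

Finally, $\mathcal R$ contains $0$ and the reward with $r_u=e_1$ and $r_t=r(u,a_t)\mathbf 1$ for $t\neq u$. The latter has gap $1$. By the proof of (a), $\mathcal R$ is not a Bellman class. ∎

### B.3. Proof of Corollary 4.4

**(a)** Affine backups give convex classes. Conversely, by Theorem 4.3 it suffices to consider a convex class $\mathcal R_M$. For arbitrary $u,y,y'$, form $r,r'$ as in Step 4 above. Their convex combinations lie in $\mathcal R_M$ and have backup value zero outside $u$, hence also at $u$. Therefore
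$$M_u(\theta y+(1-\theta)y')=\theta M_u(y)+(1-\theta)M_u(y')\qquad(0\le\theta\le1),$$
so $M_u$ is affine.

**(b)** By Proposition 3.3, $g\le0$ on $\mathcal R-\mathcal R$. By (2), the natural map
$$q_{P,\gamma}:\mathcal R/\mathbb R\mathbf 1\to\mathbb R^{nm}/\mathcal U^{P,\gamma}$$
is a bi-Lipschitz embedding in every environment. By assumption, one such map $q_0$ is onto.

Then $q_{P,\gamma}\circ q_0^{-1}$ is a bi-Lipschitz embedding between normed spaces of the same dimension $n(m-1)$. Its image is closed because it is a complete metric space, and open by Brouwer's invariance of domain. The map is therefore onto, and $\mathcal R$ is well posed in every environment. A 2-connected graph has $|N(s)|\ge2$ for all $s$, so Theorem 4.3(b) applies. ∎

### B.4. Proof of Theorem 4.5

Put $\varepsilon=(1-\gamma)/\gamma$. Translating the argument of a backup gives another backup, so we may assume $r^0=0$. Define $F_{st}$ as in Step 1 of Appendix B.2. Then $F_{st}(0)=0$.

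**Step 1: Approximate independence.** Let $z=x-x'$. The difference $\Delta=z-E(B(x)-B(x'))$ lies in $\mathcal R-\mathcal R$ and has width $\omega(z)$. By (3), $\min\Delta_t-\max\Delta_s\le\varepsilon\omega(z)$ for $s\ne t$, and this also holds if $\Delta$ is constant. Equivalently,
$$F_{st}(x)-F_{st}(x')\le\max z_s-\min z_t+\varepsilon\omega(z).\tag{9}$$
Applying this to both $(s,t)$ and $(t,s)$ gives
$$|F_{st}(x)-F_{st}(x')|\le\varepsilon\omega(z)\qquad\text{if }z_s=z_t=0.\tag{10}$$

**Step 2: Construction of the backups.** For each $s$, fix a state $s^+\ne s$ and let $H_s(y)=F_{ss^+}(y^{[s]})$. By (9),
$$H_s(y)-H_s(y')\le\max(y-y')+\varepsilon\operatorname{sp}(y)+\varepsilon\operatorname{sp}(y').$$
In the manner of McShane (1934), define
$$M_s(y)=\inf_{y'}\big\{H_s(y')+\varepsilon\operatorname{sp}(y')+\max(y-y')\big\}.$$
The preceding inequality and the choice $y'=y$ give $|M_s(y)-H_s(y)|\le\varepsilon\operatorname{sp}(y)$. As a finite-valued infimum of backups, $M_s$ is a backup.

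For any $u\ne s$, (10) gives $|F_{su}(y^{[s]})-H_s(y)|=|F_{s^+u}(y^{[s]})|\le\varepsilon\operatorname{sp}(y)$. Hence
$$|M_s(y)-F_{su}(y^{[s]})|\le2\varepsilon\operatorname{sp}(y).\tag{11}$$

**Step 3: The bound.** Let $r\in\mathcal R$ and $s\ne t$. Choose a third state $u$, and let $\tilde r$ be $r$ with row $u$ set to zero. Since $F_{st}(r)=0$, (10) gives $|F_{st}(\tilde r)|\le\varepsilon\omega(r)$. By (10) and (11),
$$|F_{su}(\tilde r)-M_s(r_s)|\le3\varepsilon\omega(r),$$
and likewise for $t$. The identity $F_{st}=F_{su}-F_{tu}$ now gives the bound $7\varepsilon\omega(r)$.

**Step 4: Sharpness.** For $0<\delta<\varepsilon$, let $\mathcal R$ be defined by
$$r(2,1)=\dots=r(n,1),\qquad r(1,1)=r(3,1)+\delta\big(r(3,2)-r(3,1)\big).$$
On this subspace, $g\le\delta\omega$, and $\omega$ vanishes only on constants. By (3), it is identifiable for all $P$. Its dimension is $nm-n+1$, so it is also complete.

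Take $r^0=0$. Any bound of the stated form forces $M_1(0)=M_2(0)$. The reward with $r_1=\delta\mathbf 1$, $r_3=e_2$, and all other rows zero lies in $\mathcal R$. It has $\omega(r)=1$ and $M_1(r_1)-M_2(r_2)=\delta$. Letting $\delta\uparrow\varepsilon$ proves the claim. ∎

## C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

**(a)** Suppose the polytopes intersect pairwise. For $\Delta=\Phi w+\Psi\zeta$, the interval $[\min\Delta_s,\max\Delta_s]$ is the image of $K_s$ under the linear functional $(w,\zeta)$. Hence $g(\Delta)\le0$. If $\Delta\in\mathcal U^{P,\gamma}$, then $\Delta$ is constant by (2), and linear independence gives $w=0$. This proves (4) in every environment.

Conversely, if $K_s\cap K_t=\emptyset$, strict separation gives $(w,\zeta)$ with $g(\Phi w+\Psi\zeta)>0$. By continuity we may take $w\ne0$. Proposition 3.3 gives $P\in\mathfrak P_G$ and $\gamma$ with $\Phi w\in\mathcal U^{P,\gamma}+\operatorname{span}\Psi$. Thus (4) fails.

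**(b)** By linear independence, the polytopes together affinely span $\mathbb R^{d+k}$. Add them one at a time. The first has dimension at most $m-1$. Each later one meets the union of the earlier ones, so it raises the affine dimension by at most $m-1$. If it meets that union in at least two points, the increase is at most $m-2$. In particular, $d+k\le n(m-1)$.

Suppose there is no common point. If every pair shares at least two points, then
$$d+k\le(m-1)+(n-1)(m-2)=n(m-2)+1.$$
Otherwise, relabel the states so that $K_1\cap K_2=\{p\}$ and $p\notin K_3$. If some $K_s$ with $s\ge3$ met the union of the earlier polytopes in a single point, that point would lie in all of $K_1,\dots,K_s$. This is impossible, since $K_1\cap K_2\cap K_3=\emptyset$. Therefore
$$d+k\le2(m-1)+(n-2)(m-2)=n(m-2)+2.$$

**(c)** Choose $n$ segments in the plane that cross pairwise and have no common point. Use the endpoints of segment $s$ as the first two features of $(s,1)$ and $(s,2)$, and let these features vanish at the other actions. Give each of the remaining $n(m-2)$ state-action pairs its own indicator feature.

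Then $[\mathbf 1,\Phi]$ has independent columns, and the polytopes intersect pairwise. A common point would have all indicator coordinates zero and would thus lie on every segment. So there is none.

Suppose the class were contained in some $\mathcal R_M$. Then $c(w)=M_s((\Phi w)_s)$ is independent of $s$, and it is Lipschitz by (7). By Rademacher's theorem, it has a gradient $p$ at some point. By (7), $p^\top h\le\max_a\Phi(s,a)^\top h$ for all $h\in\mathbb R^d$ and all $s$. Hence $p\in K_s$ for every $s$, a contradiction. ∎

### C.2. Proof of Corollary 5.3

**(a)** For $n\ge3$ we have $n(m-1)>n(m-2)+2$. Necessity follows from Theorem 5.1(a) and (b), applied to the complete graph.

Conversely, let $\sigma$ be such a policy. The space $\{r:\sigma_s^\top r_s\text{ is independent of }s\}$ has dimension $n(m-1)+1$ and contains the columns of $[\mathbf 1,\Psi]$. Choose $\Phi$ to complete these columns to a basis. The resulting polytopes have a common point, so Theorem 5.1(a) applies.

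**(b)** The function $\gamma g-(1-\gamma)\omega$ is continuous and positively homogeneous, and it is positive at $\psi$. It is therefore positive at $r-r'+\lambda\psi$ for large $\lambda$. Apply Theorem 3.1 and Lemma 2.2(b). ∎

## D. Proof of Theorem 6.1

**(a)** If $\Delta\in\mathcal R-\mathcal R$ had positive gap, it would be nonconstant and would violate (3) for $\gamma$ close to $1$. Hence $g\le0$ on $\mathcal R-\mathcal R$, and (2) gives the bound.

**(b) Step 1: Upper bound.** For uniform averages, all rows of $\Delta\in\mathcal R-\mathcal R$ have the same mean. Each entry is within $(1-1/m)\omega(\Delta)$ of this mean. Thus $g(\Delta)\le0$ and $\operatorname{sp}(\Delta)\le2(1-1/m)\omega(\Delta)$. The first inequality in (2) gives the upper bound. The class is complete by Theorem 4.3(a).

**Step 2: Lower bound.** Let $\mathcal R$ be complete for all $P$, and assume $\kappa=\kappa_\gamma(\mathcal R)<\infty$. For $j=0,\dots,m$, let $x^j$ have third row $e_1+\dots+e_j$, fourth row $-(e_1+\dots+e_j)$, and all other rows zero.

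Completeness for an action-independent law gives $r^j\in\mathcal R\cap(x^j+\operatorname{span}E)$. Since $x^0,x^m\in\operatorname{span}E$, we may take $r^m=r^0$. The differences $\Delta^j=r^j-r^{j-1}$, for $j=1,\dots,m$, then sum to zero. They satisfy
$$\Delta^j_3=e_j+\alpha_j\mathbf 1,\qquad\Delta^j_4=-e_j+\alpha'_j\mathbf 1$$
for some scalars $\alpha_j,\alpha'_j$, and all their other rows are constant. Hence $\omega(\Delta^j)=1$, $\sum_j\alpha_j=-1$, and $\sum_j\alpha'_j=1$. It follows that
$$\sum_j\operatorname{sp}(\Delta^j)\ge\sum_j(2+\alpha_j-\alpha'_j)=2m-2,\qquad\sum_jg(\Delta^j)\ge\sum_j\big(\Delta^j(1,1)-\Delta^j(2,1)\big)=0.$$

Since $\operatorname{sp}(\Delta^j)>0$ and $\kappa<\infty$, the minimum in (1) is positive for each $\Delta^j$. Theorem 3.1 therefore gives
$$\operatorname{sp}(\Delta^j)\le\kappa\big(1-\gamma-\gamma g(\Delta^j)\big).$$
Summing over $j$ yields $2m-2\le\kappa\,m(1-\gamma)$. ∎
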